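# The Oracle Complexity of the Split Common Fixed Point Problem for E-δ Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent split common fixed point problems in which an operator projects onto a separating half-space whose depth is at least a known fraction δ < 1 of the distance to the set. For deterministic methods in unrestricted dimension, the best normalized distance to the set that $n$ evaluations can guarantee is asymptotic to $\sqrt{1-\delta^2}/(\delta\sqrt n)$. An explicit algorithm attains this constant, and its iterates converge. Under a global linear error bound we determine the complexity up to absolute constants. For unconstrained problems and evaluations in the range of the matrix, we identify the minimax error exactly, for every $n$, as the value of a convex program.

## 1. Introduction

In this paper we ask how far the algorithms of Censor and Segal [7] for the split common fixed point problem (SCFPP) can be improved. For directed operators $U$ and $T$ and a matrix $A$, they proved that

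$$x^{k+1}=U\big(x^k+\gamma A^t(T-I)(Ax^k)\big),\qquad 0<\gamma<2/\|A\|^2, \tag{1}$$

converges to a point $x\in\operatorname{Fix}U$ with $Ax\in\operatorname{Fix}T$, if one exists and $U-I$ and $T-I$ are closed at $0$. Building on [1], they also introduced *E-δ operators*, which project onto any separating half-space that is deep enough. We take the depth to be at least $\delta$ times the distance to the set, and call such operators *δ-projectors*. Throughout, $0<\delta<1$ and

$$\sigma:=\sqrt{1-\delta^2}\,/\,\delta,\qquad\text{so that } 1+\sigma^2=\delta^{-2}.$$

**Problem 1.1.** *Let $A$ be a real $M\times N$ matrix, $L>0$ an upper bound on $\|A\|^2$, $C\subseteq\mathbb R^N$ a known closed convex set, and $T$ a δ-projector onto an unknown closed convex set $Q\subseteq\mathbb R^M$. Assume that $\Gamma:=\{x\in C\mid Ax\in Q\}$ is nonempty. Starting from $x^0$ and using $n$ evaluations of $T$, find $x\in C$ with $d(Ax,Q)$ as small as possible.*

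The problem with orthogonal projections goes back to Censor and Elfving [6], and (1) is then Byrne's CQ-algorithm [4]. In that case $d(Ax,Q)^2$ is smooth with a computable gradient, so Nesterov's method [13] gives $d(Ax,Q)=O(1/n)$. For δ-projectors the gradient is unavailable. The estimate [7, (32)], with $U=P_C$ and $\gamma=1/L$, gives

$$\min_{k<n}d(Ax^k,Q)\le \frac{\sqrt L\,d(x^0,\Gamma)}{\delta\sqrt n}. \tag{2}$$

The depth condition is also known as linear focusing [2] and as linear regularity [5]. Wang, Hu, Li and Yao [16], for projections, and Cegielski, Reich and Zalas [5], for linearly regular operators, proved linear convergence under regularity conditions. We use the error bound

$$d(x,\Gamma)\le \kappa\, d(Ax,Q)/\sqrt L\quad\text{for all }x\in C. \tag{3}$$

Under (3), the same estimate of [7] reduces $d(x,\Gamma)$ by a factor $\varepsilon$ in $O(\delta^{-2}\kappa^2\log(1/\varepsilon))$ steps.

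Let $E_n(\delta)$ be the minimax value of $d(Ax,Q)$ over deterministic methods, when $C=\mathbb R^N$, $L=1$, $d(x^0,\Gamma)\le1$, and the dimensions are unrestricted. We prove three results.

**(a)** For all $n\ge1$,

$$\max\Big\{\frac{\sigma}{\sigma+\sqrt n},\ \frac1{2n+2}\Big\}\le E_n(\delta)\le\frac{\sigma}{\sqrt n}+\frac1n . \tag{4}$$

The upper bound holds for every $C$. Thus no fixed $\delta<1$ allows a better exponent than (2), and the constant in (2) can be improved asymptotically by exactly the factor $\sqrt{1-\delta^2}$.

**(b)** Under (3), with known $\kappa\ge2$ and $0<\varepsilon\le1/2$, the optimal number of evaluations is of order $(\kappa+\sigma^2\kappa^2)\log(1/\varepsilon)$, with absolute constants.

**(c)** If $C=\mathbb R^N$ and $T$ is evaluated only in the range of $A$, as in (1), the squared minimax error equals the value of an explicit convex program in $2n+2$ variables.

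Several ideas come from convex minimization. The resisting oracle is due to Nemirovski and Yudin [12]. The epigraph of their maximum of linear functions is the case $q=1$ of our Lemma 4.2, and it accounts for the order $n^{-1/2}$. Lemma 4.3 adapts the classical quadratic chain [13]. Our algorithm has the form of the intermediate gradient methods of Devolder, Glineur and Nesterov [8]. The cancellation of cross terms in Section 5 follows Drori and Taylor [10]. Exact minimax values were found by Drori [9] for smooth minimization and by Zoll and Grimmer [17] for functions with bounded variation of subgradients.

Upper bounds of the same shape as (b) are known for gradients with relative error [15], without a matching lower bound; see Vasin and Gasnikov [14]. That model does not cover δ-projectors, as we show in Section 7. We know of no earlier matching bounds for Problem 1.1 with $\delta<1$.

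Section 2 contains the definitions. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 the exact value. Section 6 treats families of operators, and Section 7 collects consequences.

## 2. Operators and methods

**Definition 2.1.** Let $Q\subseteq\mathbb R^M$ be nonempty, closed and convex. An operator $T:\mathbb R^M\to\mathbb R^M$ is a *δ-projector onto $Q$* if, for every $y$, the vector $v=y-T(y)$ satisfies

$$\langle v,y-w\rangle\ge\|v\|^2\ \text{ for all }w\in Q,\qquad\text{and}\qquad \|v\|\ge\delta\,d(y,Q). \tag{5}$$

Such an operator is directed, $\operatorname{Fix}T=Q$, and $T-I$ is closed at $0$. These are precisely the E-δ operators of [7, Definition 2.6] with $E=Q$ and $e=d(\cdot,Q)$. Condition (5) holds at $y$ whenever $T(y)=P_S(y)$ for a closed convex set $S\supseteq Q$ with $d(y,S)\ge\delta\, d(y,Q)$.

**Definition 2.2.** An *$n$-evaluation method* is a deterministic rule that knows $A,C,x^0,\delta$ and the assumed numerical bounds. It chooses points $y^1,\dots,y^n\in\mathbb R^M$, each depending arbitrarily on the earlier values of $T$, and then returns $\hat x\in C$. It is a *range method* if every $y^i$ lies in the range of $A$.

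An instance is *normalized* if $C=\mathbb R^N$, $\|A\|\le1$ and $d(x^0,\Gamma)\le1$. We define $E_n(\delta)$ as the infimum, over $n$-evaluation methods, of the supremum of $d(A\hat x,Q)$ over normalized instances of all dimensions. Restricting to range methods defines $E_n^{\rm ran}(\delta)\ge E_n(\delta)$. By scaling, the bounds $\|A\|^2\le L$ and $d(x^0,\Gamma)\le R$ multiply both quantities by $\sqrt L R$.

## 3. An algorithm for the two-operators problem

Put $B_0=0$ and, for $k\ge1$,

$$B_k=\Big(\frac\sigma{\sqrt k}+\frac1k\Big)^{-2},\qquad \frac1{W_k}=\frac1{B_k}-\frac1{k^2},\qquad \mu_k=1+\frac{(k-1)B_k}{k^2}.$$

Then $W_k>B_k>B_{k-1}$.

**Algorithm 3.1.**

**Initialization:** *Choose $x^0\in\mathbb R^N$ and set $z^0=x^0$.*

**Iterative step:** *For $k\ge1$ compute*

$$\begin{aligned}
y^k&=\frac{B_{k-1}x^{k-1}+kz^{k-1}}{B_{k-1}+k},\\
z^k&=P_C\Big(z^{k-1}+\frac{\mu_k}{L}A^t(T-I)(Ay^k)\Big),\\
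x^k&=\frac{B_{k-1}}{W_k}x^{k-1}+\Big(1-\frac{B_{k-1}}{W_k}\Big)y^k+\frac{z^k-z^{k-1}}k .
\end{aligned}$$

As in (1), each step uses $A$, $A^t$, $T$ and $P_C$ once. We begin with a property of the parameters.

**Lemma 3.2.** *For $k\ge1$ we have $B_{k-1}\le(1-1/k)B_k$ and*

$$(1-1/k)^2B_k+\sigma^2W_k\le(1+\sigma^2)B_{k-1}+1. \tag{6}$$

*Proof.* Let $B(s)=s^2/(1+\sigma\sqrt s)^2$, so that $B_k=B(k)$. With $t=\sigma\sqrt s$,

$$B'(s)=\frac{s(2+t)}{(1+t)^3}=\frac{t^2(2+t)}{\sigma^2(1+t)^3}.$$

The logarithmic derivative of the last expression in $t$ is $(4+t)/\big(t(1+t)(2+t)\big)>0$. Hence $B$ is convex. Since $B(0)=0$, the first claim follows.

Now let $t=\sigma\sqrt k$. Then $B_k=k^2/(1+t)^2$ and $W_k=k^2/(t(2+t))$, and (6) is equivalent to

$$(1+\sigma^2)(B_k-B_{k-1})+\sigma^2(W_k-B_k)\le1+\frac{2k-1}{(1+t)^2}.$$

By convexity $B_k-B_{k-1}\le B'(k)$. So the left side, multiplied by $(1+t)^2$, is at most

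$$\frac{(k+t^2)(2+t)}{1+t}+\frac{kt}{2+t}\le 2k+t(2+t)=(1+t)^2+2k-1.\qquad\square$$

The next lemma takes the place of Fejér-monotonicity.

**Lemma 3.3.** *For every $x^*\in\Gamma$ the sequence*

$$\Phi_k(x^*):=\frac{B_k}{L}\,d(Ax^k,Q)^2+\|z^k-x^*\|^2$$

*is nonincreasing.*

*Proof.* By scaling the image space we may assume $L=1$. Write $x,z,B$ for $x^{k-1},z^{k-1},B_{k-1}$, and $y,W,\mu$ for $y^k,W_k,\mu_k$. Put

$$F=d(\cdot,Q),\quad v=Ay-T(Ay),\quad h=\|v\|^2,\quad c=\mu/k,\quad \zeta=A(z^k-z)+\mu v.$$

Consider the affine function $\ell(u)=h+\langle A^tv,u-y\rangle$. By (5), $\langle v,Au-w\rangle\ge\ell(u)$ for all $w\in Q$. Therefore $\ell(x^*)\le0$, and taking $w=P_Q(Au)$ gives

$$F(Au-cv)^2\le F(Au)^2-2c\,\ell(u)+c^2h\quad\text{for all }u. \tag{7}$$

The projection inequality for $P_C$, together with $\|A\|\le1$, yields

$$\begin{aligned}
\|z^k-x^*\|^2&\le\|z-\mu A^tv-x^*\|^2-\|z^k-z+\mu A^tv\|^2\\
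&=\|z-x^*\|^2-2\mu\big(\ell(z)-\ell(x^*)\big)-\|z^k-z\|^2-2\mu\langle v,A(z^k-z)\rangle\\
&\le\|z-x^*\|^2-2\mu\,\ell(z)+\mu^2h-\|\zeta\|^2 .
\end{aligned}\tag{8}$$

Let $\bar x=(B/W)x+(1-B/W)y$. Then $Ax^k=A\bar x-cv+\zeta/k$, so $F(Ax^k)\le F(A\bar x-cv)+\|\zeta\|/k$. We apply the Cauchy–Schwarz inequality with $1/B_k=1/W+1/k^2$, then the convexity of $F^2$, and then (7) and $F(Ay)^2\le(1+\sigma^2)h$:

$$\begin{aligned}
B_kF(Ax^k)^2&\le W F(A\bar x-cv)^2+\|\zeta\|^2\\
&\le B\,F(Ax-cv)^2+(W-B)F(Ay-cv)^2+\|\zeta\|^2\\
&\le B\big(F(Ax)^2-2c\,\ell(x)+c^2h\big)+(W-B)(1+\sigma^2-2c+c^2)h+\|\zeta\|^2 .
\end{aligned}\tag{9}$$

The definition of $y$ gives $B\ell(x)+k\ell(z)=(B+k)h$. Adding (8) and (9), we obtain

$$\Phi_k(x^*)-\Phi_{k-1}(x^*)\le\big[W(1-c)^2+(\mu-1)^2+\sigma^2W-(1+\sigma^2)B-1\big]h .$$

Here $1-c=(1-1/k)B_k/W$ and $\mu-1=(1-1/k)B_k/k$. The first two terms in the bracket therefore sum to $(1-1/k)^2B_k$, and the bracket is nonpositive by (6). $\square$

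**Theorem 3.4.** *For Problem 1.1, the iterates of Algorithm 3.1 satisfy $x^n\in C$ and*

$$d(Ax^n,Q)\le\sqrt L\,d(x^0,\Gamma)\Big(\frac\sigma{\sqrt n}+\frac1n\Big)\quad\text{for all }n\ge1. \tag{10}$$

*Moreover, they converge to a point of $\Gamma$.*

*Proof.* Inequality (10) follows from $\Phi_n(x^*)\le\Phi_0(x^*)=\|x^0-x^*\|^2$.

With $\theta_k=(1-B_{k-1}/W_k)\,k/(B_{k-1}+k)\le1$, we have

$$x^k=(1-\theta_k)x^{k-1}+(\theta_k-1/k)z^{k-1}+z^k/k. \tag{11}$$

The inequality $\theta_k\ge1/k$ is equivalent to $B_{k-1}\le(1-1/k)B_k$. So (11) is a convex combination. As $x^1=z^1$, all $x^k$ with $k\ge1$ lie in $C$. The sequence $\{z^k\}$ is bounded by Lemma 3.3, hence so is $\{x^k\}$. By (10), the cluster points of $\{x^k\}$ lie in $\Gamma$.

For uniqueness we use an argument applied to Nesterov's method in [3, 11]. Let $x^*$ and $x^{**}$ be cluster points. The sequence $\Phi_k(x^*)-\Phi_k(x^{**})$ converges, so $\langle z^k,x^*-x^{**}\rangle$ converges. By (11) and $\sum\theta_k=\infty$, the sequence $\langle x^k,x^*-x^{**}\rangle$ has the same limit. Passing to the two subsequences gives $\|x^*-x^{**}\|^2=0$. $\square$

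## 4. Lower bounds

Fix $K>n$ and let $N=n+1+K$. We take

$$\mathbb R^M=\mathbb R^N\times\mathbb R^N,\qquad Ax=(x,0),\qquad C=\mathbb R^N,\qquad x^0=0.$$

We identify $\mathbb R^N$ with the range $V$ of $A$, so that $\Gamma=Q\cap V$.

A *chain* is a rule that assigns closed convex sets $S_1,\dots,S_K$ to orthonormal systems $e_1,\dots,e_K\in V$ and $u_1,\dots,u_K\in V^\perp$. We require that $S_j$ depend only on the vectors of index at most $j$, and that the sets have a common point in $V$. Put $Q_i=S_1\cap\dots\cap S_i$ and $Q=Q_K$. A point is *$i$-blind* if it is orthogonal to $e_j$ and $u_j$ for all $j\ge i$.

**Lemma 4.1.** *Suppose that a chain satisfies, for every choice of the systems,*

$$d(y,Q)^2\le(1+\sigma^2)\,d(y,Q_i)^2\quad\text{for all }i\le n\text{ and all $i$-blind }y. \tag{12}$$

*Then for every $n$-evaluation method there are systems and a δ-projector onto $Q$ for which the output $\hat x$ is orthogonal to all $e_j$ with $j>n$. For range methods it suffices that (12) hold for $y\in V$.*

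*Proof.* When the method asks for $T(y^i)$, choose unit vectors $e_i\in V$ and $u_i\in V^\perp$ orthogonal to $y^1,\dots,y^i$ and to the vectors already chosen. Answer $P_{Q_i}(y^i)$, or repeat the earlier answer if this point was asked before. After $\hat x$ is returned, choose the remaining vectors orthogonal to $y^1,\dots,y^n,\hat x$ and to their predecessors. The dimension $N$ allows these choices.

Each $y^i$ is $i$-blind, so by (12) all answers satisfy (5). Setting $T=P_Q$ at all other points gives a δ-projector that reproduces this run. $\square$

Let $0<q\le1$ and $\tau>0$. In the first chain, the components of the normals in $V^\perp$ turn gradually. Put

$$f_1=u_1,\qquad f_{j+1}=qf_j+\sqrt{1-q^2}\,u_{j+1},$$

so that $\langle f_i,f_j\rangle=q^{|i-j|}$.

**Lemma 4.2.** *Let $s_j=\sigma$ for $j\le n$, and let $s_j>0$ be arbitrary for $j>n$. Then the chain*

$$S_j=\{w\mid\langle s_je_j+f_j,w\rangle\ge\tau q^{j-1}\}$$

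*satisfies (12). If $q<1$ and all $s_j=\sigma$, then (3) holds with $L=1$ and*

$$\kappa^2=1+\frac{1+q}{(1-q)\sigma^2}.$$

*Proof.* Let $y$ be $i$-blind and $w=P_{Q_i}(y)$. Then $w=y+\sum_{j\le i}\lambda_j(\sigma e_j+f_j)$ with $\lambda_j\ge0$. Put

$$a=\langle e_i,w\rangle=\sigma\lambda_i\ge0,\qquad b=\langle f_i,w-y\rangle,\qquad w'=w-ae_i+\sigma af_i .$$

We claim that $w'\in Q$. For $j<i$, passing from $w$ to $w'$ raises the left side of the $j$th constraint by $\sigma aq^{i-j}\ge0$. Next, $w'$ is orthogonal to $e_j$ for $j\ge i$ and to $u_j$ for $j>i$. So for $j\ge i$,

$$\langle s_je_j+f_j,w'\rangle=q^{j-i}\langle f_i,w'\rangle=q^{j-i}\langle\sigma e_i+f_i,w\rangle\ge\tau q^{j-1}.$$

This proves the claim. Since $2\sigma ab-a^2\le\sigma^2b^2$ and $a^2+b^2\le\|w-y\|^2$,

$$\|w'-y\|^2=\|w-y\|^2-a^2+2\sigma ab+\sigma^2a^2\le(1+\sigma^2)\|w-y\|^2,$$

which gives (12).

For the error bound let $x\in V$ and $c_j=(\tau q^{j-1}-\sigma\langle e_j,x\rangle)_+$. Then $d(x,\Gamma)=\|c\|/\sigma$. The vector $\xi=\sum_jc_j(\sigma e_j+f_j)$ satisfies $\langle\xi,w-x\rangle\ge\|c\|^2$ for all $w\in Q$. The symmetric matrix $(q^{|i-j|})$ has row sums at most $(1+q)/(1-q)$, so $\|\xi\|\le\sigma\kappa\|c\|$. Hence $d(x,Q)\ge\|c\|/(\sigma\kappa)$. $\square$

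The second chain consists of hyperplanes. With $e_0=u_0=0$, put

$$\xi_j=e_j-qe_{j-1}+\sqrt q\,(u_j+u_{j-1}).$$

**Lemma 4.3.** *The chain $S_1=\{w\mid\langle\xi_1,w\rangle=\tau\}$, $S_j=\{w\mid\langle\xi_j,w\rangle=0\}$ for $j\ge2$, satisfies (12). For $x\in V$ put $c_0=0$ and $c_j=\langle e_j,x\rangle-\tau q^{j-1}$. Then*

$$d(x,\Gamma)=\|c\|,\qquad d(x,Q)^2\ge\frac1{(1+q)^2}\sum_{j=1}^K(c_j-qc_{j-1})^2. \tag{13}$$

*If $q<1$, then (3) holds with $L=1$ and $\kappa=(1+q)/(1-q)$.*

*Proof.* The $\xi_j$ are mutually orthogonal and $\|\xi_j\|\le1+q$. Thus $d(y,Q_i)^2=\sum_{j\le i}d(y,S_j)^2$. An $i$-blind point lies in $S_j$ for all $j>i$, so its distances to $Q_i$ and $Q$ are equal. At $x\in V$ the $j$th equation has residual $c_j-qc_{j-1}$, which gives (13). By the triangle inequality the sum in (13) is at least $(1-q)^2\|c\|^2$. $\square$

**Theorem 4.4.** *For all $n\ge1$, the bounds (4) hold for both $E_n(\delta)$ and $E_n^{\rm ran}(\delta)$. In particular,*

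$$\lim_{n\to\infty}\sqrt n\,E_n(\delta)=\lim_{n\to\infty}\sqrt n\,E^{\rm ran}_n(\delta)=\frac{\sqrt{1-\delta^2}}{\delta}.$$

*Proof.* Algorithm 3.1 is a range method, so the upper bound is (10). For the lower bounds take $q=1$ and $K=n+1$, and apply Lemma 4.1.

In Lemma 4.2 take $s_{n+1}^2=\sigma/\sqrt n$. Then $d(0,\Gamma)^2=\tau^2(n/\sigma^2+\sqrt n/\sigma)$, and we choose $\tau$ to make this equal to $1$. Since $\hat x\in V$ is orthogonal to $e_{n+1}$,

$$d(\hat x,Q)^2\ge d(\hat x,S_{n+1})^2=\frac{\tau^2}{1+\sigma/\sqrt n}=\frac{\sigma^2}{(\sigma+\sqrt n)^2}.$$

In Lemma 4.3 take $\tau^2=1/(n+1)$, so that $d(0,\Gamma)=1$. At $\hat x$ we have $c_{n+1}=-\tau$. By (13) and the Cauchy–Schwarz inequality,

$$d(\hat x,Q)^2\ge\frac{\tau^2}{4(n+1)}=\frac1{(2n+2)^2}.\qquad\square$$

**Theorem 4.5.** *Let $\kappa>1$ and $\Lambda=\max\{\kappa,\ \sigma^2(\kappa^2-1)\}$. For every $n\ge0$ and every $n$-evaluation method there is a normalized instance satisfying (3) with $L=1$, for which $d(x^0,\Gamma)=1$ and*

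$$d(\hat x,\Gamma)\ge\frac1{\sqrt2}\Big(\frac{\Lambda-1}{\Lambda+1}\Big)^n. \tag{14}$$

*For $\kappa\ge2$ and $0<\varepsilon\le1/2$, the least number $n$ of evaluations that guarantees $d(\hat x,\Gamma)\le\varepsilon\, d(x^0,\Gamma)$ on all instances of Problem 1.1 satisfying (3) obeys*

$$\frac3{64}(\kappa+\sigma^2\kappa^2)\ln\frac1\varepsilon\ \le\ n\ \le\ \big\lceil\max\{4\kappa,16\sigma^2\kappa^2\}\big\rceil\Big\lceil\log_2\frac1\varepsilon\Big\rceil. \tag{15}$$

*Proof.* Take $q=(\Lambda-1)/(\Lambda+1)$ and $K=2n+1$. Use Lemma 4.3 if $\Lambda=\kappa$, and otherwise use Lemma 4.2 with all $s_j=\sigma$. In both cases (3) holds with the given $\kappa$. Choose $\tau$ so that $d(0,\Gamma)=1$. By Lemma 4.1,

$$d(\hat x,\Gamma)^2\ge\frac{\sum_{j=n+1}^{K}q^{2j}}{\sum_{j=1}^{K}q^{2j}}\ge\frac{q^{2n}}{1+q^{2n}}\ge\frac{q^{2n}}2.$$

This is (14). Since $\ln(1/q)\le2/(\Lambda-1)$, accuracy $\varepsilon$ requires

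$$n\ge\frac{\Lambda-1}2\ln\frac1{\sqrt2\,\varepsilon}\ge\frac\Lambda8\ln\frac1\varepsilon .$$

Also $\Lambda\ge\frac38(\kappa+\sigma^2\kappa^2)$ for $\kappa\ge2$, which gives the lower bound in (15).

By (10) and (3), $\lceil\max\{4\kappa,16\sigma^2\kappa^2\}\rceil$ steps of Algorithm 3.1 halve the distance to $\Gamma$. Restarting after each such block gives the upper bound. $\square$

## 5. The exact minimax error of range methods

For $a_j>0$ and $b_j\ge0$, $j=1,\dots,n+1$, put $h_j=a_j+b_j$ and

$$D_i(a,b)=\min_{t\in\mathbb R}\Big\{t^2+\sum_{j=i}^{n+1}\frac{(h_j-t\sqrt{b_j})_+^2}{a_j}\Big\}.$$

This is the squared distance from the origin to $S_i\cap\dots\cap S_{n+1}$ for the chain

$$S_j=\{w\mid\langle\sqrt{a_j}\,e_j+\sqrt{b_j}\,u_1,w\rangle\ge h_j\},\qquad K=n+1. \tag{16}$$

Define $\rho_n(\delta)\ge0$ by

$$\rho_n(\delta)^2=\sup\Big\{h_{n+1}\ \Big|\ \sum_{j=1}^{n+1}\frac{h_j^2}{a_j}\le1,\quad \delta^2D_i(a,b)\le h_i\ \ (1\le i\le n)\Big\}. \tag{17}$$

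The feasible set is nonempty: take $b=0$ and small, rapidly decreasing $a_j$.

For $0\le i\le n$ let $\mathcal M_i$ be the set of $\lambda\in\mathbb R^{n+1}_+$ with $\lambda_j=0$ for $j<i$. Put $G_\lambda(a,b)=\sum_j(2\lambda_jh_j-\lambda_j^2a_j)$. Lagrange duality for the distance to a polyhedron gives, for $i\ge1$,

$$D_i(a,b)=\max_{\lambda\in\mathcal M_i}\Big\{G_\lambda(a,b)-\Big(\sum_j\lambda_j\sqrt{b_j}\Big)^2\Big\}. \tag{18}$$

The function $\big(\sum_j\lambda_j\sqrt{b_j}\big)^2=\sum_{j,l}\lambda_j\lambda_l\sqrt{b_jb_l}$ is concave in $b$, because $\lambda\ge0$. So $D_i$ is convex and positively homogeneous, and (17) is a convex program.

**Lemma 5.1.** $E_n^{\rm ran}(\delta)\ge\rho_n(\delta)$.

*Proof.* Let $(a,b)$ be feasible in (17). We verify (12) for the chain (16) and an $i$-blind $y\in V$. Put

$$\psi(t)=\sum_{j<i}\frac{(h_j-\sqrt{a_j}\langle e_j,y\rangle-t\sqrt{b_j})_+^2}{a_j},\qquad H(t)=t^2+\frac{(h_i-t\sqrt{b_i})_+^2}{a_i},$$

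$$\chi(t)=\sum_{j>i}\frac{(h_j-t\sqrt{b_j})_+^2}{a_j}.$$

The functions $\psi$ and $\chi$ are nonnegative and nonincreasing. Minimizing first with the $u_1$-coordinate $t$ held fixed, we find

$$d(y,Q_i)^2=\min(\psi+H),\qquad d(y,Q)^2=\min(\psi+H+\chi).$$

Also $\min H=h_i$ and $\min(H+\chi)=D_i\le(1+\sigma^2)h_i$. Let $t_0$ minimize $H+\chi$, and let $t_1$ minimize $\psi+H$.

If $t_1\le t_0$, then

$$d(y,Q)^2\le\psi(t_0)+D_i\le\psi(t_1)+(1+\sigma^2)H(t_1).$$

If $t_1>t_0$, then

$$\chi(t_1)\le\chi(t_0)=D_i-H(t_0)\le\sigma^2h_i\le\sigma^2H(t_1),$$

and evaluating $\psi+H+\chi$ at $t_1$ gives the same bound. In both cases (12) follows.

By Lemma 4.1 the output of any range method can be made orthogonal to $e_{n+1}$. Then $d(\hat x,Q)^2\ge d(\hat x,S_{n+1})^2=h_{n+1}$, while $d(0,\Gamma)^2=\sum_jh_j^2/a_j\le1$. $\square$

For the converse fix $\eta>\rho_n(\delta)$. To each pair $\nu=(i,\lambda)$ with $0\le i\le n$ and $\lambda\in\mathcal M_i$ we attach the function

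$$\varphi_\nu(a,b)=\begin{cases}G_\lambda(a,b)-h_{n+1}/\eta^2,& i=0,\\[2pt] G_\lambda(a,b)-\big(\sum_j\lambda_j\sqrt{b_j}\big)^2-h_i/\delta^2,& i\ge1.\end{cases}$$

It is continuous, convex and positively homogeneous on the closed orthant $a,b\ge0$.

**Lemma 5.2.** *There are finitely many pairs $\nu$ and weights $\omega_\nu>0$ such that $\sum_\nu\omega_\nu\varphi_\nu(a,b)>0$ for every nonzero $(a,b)\ge0$.*

*Proof.* Suppose that all $\varphi_\nu$ are nonpositive at some nonzero $(a,b)\ge0$. Taking $i=0$ and $\lambda$ supported on one index $j$ shows that $h_j>0$ implies $a_j>0$ and $h_{n+1}>0$. Hence $h_{n+1}>0$. Taking $i\ge1$ and $\lambda=(0,\dots,0,1)$ gives $h_i\ge\delta^2h_{n+1}>0$. So all $a_j$ are positive.

Now $i=0$ and $\lambda_j=h_j/a_j$ give $\sum_jh_j^2/a_j\le h_{n+1}/\eta^2$, and (18) gives $\delta^2D_i\le h_i$. Multiplying $(a,b)$ by $\eta^2/h_{n+1}$ produces a feasible point of (17) with value $\eta^2$, a contradiction.

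The relatively open sets $\{\varphi_\nu>0\}$ therefore cover the simplex $\{a,b\ge0,\ \sum_jh_j=1\}$. Choose a finite subcover. The maximum of the corresponding functions has a positive minimum on the simplex. The sum $\sum\omega_\nu\varphi_\nu$ is convex in $(a,b)$ and linear in $\omega$, so the minimax theorem gives a convex combination that is positive on the whole simplex. Discard the zero weights and use homogeneity. $\square$

These weights define a method.

**Algorithm 5.3.**

**Initialization:** *Take the starting point $x^0$ of a normalized instance, and the pairs and weights of Lemma 5.2.*

**Iterative step:** *For $j=1,\dots,n+1$ and each pair $\nu=(i,\lambda)$ with $i<j$, form*

$$z_\nu^j=x^i-\sum_{1\le l<j}\lambda_lg^l,\qquad\text{where } g^l=A^t(I-T)(Ax^l). \tag{19}$$

*Let $x^j$ be the average of these points with weights proportional to $\omega_\nu\lambda_j$. If all these weights vanish, let $x^j=x^0$. Return $x^{n+1}$.*

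This range method uses $n$ evaluations, and its coefficients depend only on $n$, $\delta$ and $\eta$.

**Theorem 5.4.** *For all $n\ge1$ and $0<\delta<1$,*

$$E_n^{\rm ran}(\delta)=\rho_n(\delta).$$

*For each $\eta>\rho_n(\delta)$, Algorithm 5.3 guarantees $d(Ax^{n+1},Q)\le\eta$ on all normalized instances.*

*Proof.* By Lemma 5.1 it suffices to prove the second assertion. Put $v^j=(I-T)(Ax^j)$ for $j\le n$. For the analysis only, put $v^{n+1}=(I-P_Q)(Ax^{n+1})$ and $g^{n+1}=A^tv^{n+1}$. Let

$$a_j=\|g^j\|^2,\qquad b_j=\|(I-AA^t)^{1/2}v^j\|^2,$$

so that $h_j=\|v^j\|^2$ and $h_{n+1}=d(Ax^{n+1},Q)^2$.

Extend (19) to all $j$ and set $X_\nu=2\sum_j\lambda_j\langle g^j,z^j_\nu-x^j\rangle$. The terms with $j<i$ vanish because $\lambda_j=0$, and the term with $j=i$ vanishes because $z_\nu^i=x^i$. The definition of $x^j$ therefore gives

$$\sum_\nu\omega_\nu X_\nu=0. \tag{20}$$

Fix $\nu=(i,\lambda)$ and put $\bar v=\sum_j\lambda_jv^j$. For $w\in Q$, (5) gives $\langle v^j,Ax^i-w\rangle\ge h_j+\langle g^j,x^i-x^j\rangle$. Summing with weights $2\lambda_j$ and expanding $\|A^t\bar v\|^2=\|\sum_j\lambda_jg^j\|^2$, we obtain

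$$G_\lambda(a,b)+X_\nu\le2\langle\bar v,Ax^i-w\rangle-\|A^t\bar v\|^2. \tag{21}$$

If $i=0$, take $w=Ax^*$ with $x^*=P_\Gamma(x^0)$. The right side of (21) is then at most $\|x^0-x^*\|^2\le1$. Thus

$$\varphi_\nu(a,b)+X_\nu\le1-h_{n+1}/\eta^2.$$

If $i\ge1$, take $w=P_Q(Ax^i)$. The right side of (21) is then at most

$$d(Ax^i,Q)^2+\|\bar v\|^2-\|A^t\bar v\|^2\le \frac{h_i}{\delta^2}+\Big(\sum_j\lambda_j\sqrt{b_j}\Big)^2,$$

by (5) and the triangle inequality for $(I-AA^t)^{1/2}\bar v$. Thus $\varphi_\nu(a,b)+X_\nu\le0$.

Suppose that $h_{n+1}>\eta^2$. Then $(a,b)\ne0$ and $\varphi_\nu(a,b)+X_\nu\le0$ for every $\nu$. By (20), $\sum_\nu\omega_\nu\varphi_\nu(a,b)\le0$, contrary to Lemma 5.2. $\square$

## 6. A parallel algorithm for the SCFPP

We now allow every operator to be inexact, using the product space of [7, Section 4]. Let $U_i$ be δ-projectors onto $C_i\subseteq\mathbb R^N$ for $i=1,\dots,p$, and let $T_j$ be δ-projectors onto $Q_j\subseteq\mathbb R^M$ for $j=1,\dots,r$. Here $\Gamma$ is the set of $x\in\bigcap_iC_i$ with $Ax\in\bigcap_jQ_j$. For positive weights $\alpha_i$ and $\beta_j$ put

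$$L=\sum_i\alpha_i+\|A\|^2\sum_j\beta_j,\qquad \Pi(x)=\Big(\sum_i\alpha_i\,d(x,C_i)^2+\sum_j\beta_j\,d(Ax,Q_j)^2\Big)^{1/2}.$$

**Algorithm 6.1.** *Run Algorithm 3.1 with the update of $z^k$ replaced by*

$$z^k=z^{k-1}+\frac{\mu_k}L\Big(\sum_i\alpha_i(U_i-I)(y^k)+\sum_j\beta_jA^t(T_j-I)(Ay^k)\Big).$$

**Theorem 6.2.** *If $\Gamma\neq\varnothing$, the iterates $x^n$ of Algorithm 6.1 converge to a point of $\Gamma$, and*

$$\Pi(x^n)\le\sqrt L\,d(x^0,\Gamma)\Big(\frac\sigma{\sqrt n}+\frac1n\Big).$$

*Conversely, consider any deterministic method that uses $n$ rounds and evaluates all $T_j$ at one common point in each round. For any given weights there is an instance with $\|A\|=1$ and $d(x^0,\Gamma)=1$ on which $\Pi(\hat x)$ is at least $(\sum_j\beta_j)^{1/2}$ times the left side of (4).*

*Proof.* Let

$$\mathbf Ax=\big((\sqrt{\alpha_i}\,x)_i,\ (\sqrt{\beta_j}\,Ax)_j\big),\qquad \mathbf Q=\prod_i\sqrt{\alpha_i}\,C_i\times\prod_j\sqrt{\beta_j}\,Q_j.$$

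Let $\mathbf T$ act on the blocks by $y\mapsto\sqrt{\alpha_i}\,U_i(y/\sqrt{\alpha_i})$ and $y\mapsto\sqrt{\beta_j}\,T_j(y/\sqrt{\beta_j})$. Adding the inequalities (5) over the blocks, the second after squaring, shows that $\mathbf T$ is a δ-projector onto $\mathbf Q$. Moreover $\|\mathbf A\|^2=L$ and $d(\mathbf Ax,\mathbf Q)=\Pi(x)$. Theorem 3.4 with $C=\mathbb R^N$ gives the first assertion.

For the second take all $U_i=I$ and all $T_j=T$, with $T$ from the proof of Theorem 4.4. $\square$

Since $\sum_i\alpha_i$ may be arbitrarily small, the constant $\sigma$ cannot be lowered uniformly in the weights.

## 7. Consequences and special cases

**The threshold for acceleration.** If $\delta=\delta_n$ may depend on the number of evaluations, (4) shows that $E_n(\delta_n)=O(1/n)$ if and only if $1-\delta_n=O(1/n)$. Likewise, by (15), the accelerated complexity $O(\kappa\log(1/\varepsilon))$ is available if and only if $1-\delta=O(1/\kappa)$ as $\kappa\to\infty$.

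**General directed operators.** For fixed $n$, the lower bound in (4) tends to $1$ as $\delta\to0$. Returning $x^0$ already guarantees error $1$. So under the hypotheses of [7, Theorem 3.6] alone, no deterministic method with a fixed number of evaluations improves on this guarantee uniformly in the dimension.

**Subgradient projectors.** By Lemma 3.3 and (11), all points of Algorithm 3.1 stay in the ball with center $P_\Gamma(x^0)$ and radius $d(x^0,\Gamma)$. By induction, Theorem 3.4 needs the depth condition only on the image of this ball under $A$. The subgradient projector of a finite convex function with a Slater point satisfies that condition on each bounded set, for some $\delta$ [5, Example 2.10]. The theorem applies to it once such a $\delta$ is known.

**Relative gradient errors.** By (5), $(I-T)(y)$ approximates $(I-P_Q)(y)$ with relative error at most $\sqrt{1-\delta^2}$. Multiplication by $A^t$ destroys this property. In Lemma 4.2 take $q=1$ and all $s_j=\sigma$. The admissible value $T(0)=P_{S_1}(0)$ gives $\|A^t(I-T)(0)\|=\tau\sigma/(1+\sigma^2)$. The gradient of $\frac12d(Ax,Q)^2$ at $0$ has norm $\tau\sigma\sqrt K/(\sigma^2+K)$, which tends to $0$ as $K\to\infty$. The relative gradient error is thus unbounded, so relative-error results such as those in [14, 15] do not apply.

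**Limitations.** Our lower bounds concern deterministic methods and use dimensions proportional to $n$. We have not determined whether $E_n(\delta)=E_n^{\rm ran}(\delta)$ for each $n$. By Theorem 4.4 their ratio tends to $1$ for every fixed $\delta<1$.

## References

[1] R. Aharoni, A. Berman, Y. Censor: An interior points algorithm for the convex feasibility problem, Adv. Appl. Math. 4 (1983) 479–489.

[2] H. H. Bauschke, J. M. Borwein: On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996) 367–426.

[3] R. I. Boţ, J. Fadili, D.-K. Nguyen: The iterates of Nesterov's accelerated algorithm converge in the critical regimes, preprint (2025).

[4] C. Byrne: Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

[5] A. Cegielski, S. Reich, R. Zalas: Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, arXiv:1812.07450 (2018).

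[6] Y. Censor, T. Elfving: A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[7] Y. Censor, A. Segal: The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009) 587–600.

[8] O. Devolder, F. Glineur, Yu. Nesterov: Intermediate gradient methods for smooth convex problems with inexact oracle, CORE Discussion Paper 2013/17.

[9] Y. Drori: The exact information-based complexity of smooth convex minimization, J. Complexity 39 (2017) 1–16.

[10] Y. Drori, A. B. Taylor: Efficient first-order methods for convex minimization: a constructive approach, Math. Program. 184 (2020) 183–220.

[11] U. Jang, E. K. Ryu: Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, preprint (2025).

[12] A. S. Nemirovski, D. B. Yudin: Problem Complexity and Method Efficiency in Optimization, Wiley, New York (1983).

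[13] Yu. Nesterov: Lectures on Convex Optimization, Springer, Cham (2018).

[14] A. Vasin, A. Gasnikov: Applying potential theory to lower bounds for gradient methods with a relative error oracle, arXiv:2611.38643 (2026).

[15] A. Vasin, A. Tyurin, A. Gasnikov: Adaptive first-order methods with composite gradient error, arXiv:2610.24863 (2026).

[16] J. Wang, Y. Hu, C. Li, J.-C. Yao: Linear convergence of CQ algorithms and applications in gene regulatory network inference, Inverse Probl. 33 (2017) 055017.

[17] A. Zoll, B. Grimmer: Inexactly smooth performance estimation and new optimized gradient methods, arXiv:2606.01505 (2026).
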